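\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cand}{\mathcal{C}}

\title{Leader Election by Sparse Tree Intersections,\\ with Tight Message Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study implicit leader election, with high probability, in anonymous synchronous complete
$n$-node graphs in the \textsf{CONGEST} model. For $\ell\ge2$, Emek, Kutten, Rafael, and Taubenfeld
elect a leader in $O(\log_\ell n)$ rounds with $O(\ell)$ messages per node and
$O(\sqrt n\log^{3/2}n)$ messages in total. We keep their time and per-node bounds and reduce the
total to $O(\sqrt n\log^{1/2+\varepsilon}n)$, for any fixed $\varepsilon>0$. If the time and
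per-node bounds may grow by a factor of $O(\log\log n)$, the total drops to $O(\sqrt{n\log n})$.

We also prove three lower bounds. First, $\Omega(\sqrt{n\log n})$ messages are necessary, so the
message complexity of the problem is $\Theta(\sqrt{n\log n})$. Second, an algorithm with at most
$\ell$ messages per node needs $\Omega(\log_\ell n)$ rounds, which answers a question of Emek et al.
Third, the two optima cannot be attained together: if, with high probability, an algorithm uses at most
$\ell$ messages per node and $O(\sqrt{n\log n})$ in total, then it needs
$\Omega(\log_\ell n\cdot\log\log\log n)$ rounds. In particular, the $\varepsilon$ above cannot be removed.
\end{abstract}

\section{Introduction}

Leader election asks the nodes of a network to single out one of themselves, and many distributed
tasks begin with it. We consider the \emph{implicit} version, in which each node only has to decide
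whether it is the leader. The \emph{explicit} version, in which everyone learns who won, takes
$\Omega(n)$ messages. The implicit version can be much cheaper, because most nodes may stay silent.

For synchronous complete graphs, Kutten, Pandurangan, Peleg, Robinson, and Trehan~\cite{KPPRT}
gave a two-round algorithm with $O(\sqrt n\log^{3/2}n)$ messages and proved a lower bound of
$\Omega(\sqrt n)$. In their algorithm, a few nodes handle $\Theta(\sqrt{n\log n})$ messages each.
Emek, Kutten, Rafael, and Taubenfeld~\cite{EKRT26} recently showed how to spread this burden.
Their main theorem gives, for a branching factor $\ell\ge2$, time
$O(\log_\ell\sqrt{n\log n})=O(\log_\ell n)$ and $O(\ell)$ messages per node, again with
$O(\sqrt n\log^{3/2}n)$ messages in total. They ask whether their trade-off between time and per-node
complexity is optimal. To our knowledge, neither message bound of~\cite{KPPRT} has been improved
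for algorithms that succeed with high probability.

In this paper we lower the total message complexity along the whole trade-off, determine its optimal
value, and answer that question in the affirmative.

In both earlier algorithms, $\Theta(\log n)$ candidates contact so many nodes that \emph{every} two
candidates meet. Our candidates grow smaller trees, and most pairs of trees need not meet. We only
require that every two \emph{large sets} of candidates meet. The graph that records which trees
intersect may then be disconnected, but one of its small-radius balls contains most of the candidates.
A candidate competes for leadership only after it has seen a majority in its own ball. Any two
competitors are therefore close to each other and can compare ranks quickly.

Table~\ref{tab:results} lists the resulting bounds. A second parameter $k$ controls the radius of the
balls, and with it the size of the trees.

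\begin{table}[htbp]
\centering\small
\caption{Bounds that hold with high probability. Here $2\le\ell\le n$, $k$ is an integer with
$1\le k\le\log n$, and $\varepsilon,\gamma>0$ are arbitrary constants. The paper \cite{EKRT26}
takes $\ell\le2\sqrt{n\log n}$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Time} & \textbf{Per-Node} & \textbf{Total Messages}\\ \hline
\cite{KPPRT} & $O(1)$ & $O(\sqrt{n\log n})$ & $O(\sqrt n\log^{3/2}n)$\\
\cite{EKRT26}, walks & $O(\sqrt{n\log n})$ & $O(1)$ & $O(\sqrt n\log^{3/2}n)$\\
\cite{EKRT26}, trees & $O(\log_\ell n)$ & $O(\ell)$ & $O(\sqrt n\log^{3/2}n)$\\ \hline
Theorem~\ref{thm:slot} & $O(n^\gamma)$ & $O(1)$ & $O(\sqrt{n\log n})$\\
Theorem~\ref{thm:main} & $O(k\log_\ell n)$ & $O(k\ell)$ & $O(\sqrt n\log^{1/2+1/k}n)$\\
\quad constant $k$ & $O(\log_\ell n)$ & $O(\ell)$ & $O(\sqrt n\log^{1/2+\varepsilon}n)$\\
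\quad for $\ell\ge(\log\log n)^2$ & $O(\log_\ell n\cdot\log\log n)$ & $O(\ell)$ & $O(\sqrt{n\log n})$\\ \hline
\end{tabular}
\end{table}

Three lower bounds complement the algorithms. They hold for anonymous nodes with private coins, even
if messages may be arbitrarily long.
\begin{enumerate}
\item Error probability $\delta\le1/8$ requires $\Omega(\min\{n,\sqrt{n\log(1/\delta)}\})$ messages,
regardless of time and even in expectation (Theorem~\ref{thm:lb-msg}). Our algorithms match this
whenever $\delta\ge n^{-O(1)}$.
\item Success with high probability and at most $\ell$ messages per node require $\Omega(\log_\ell n)$
rounds, regardless of the total number of messages (Theorem~\ref{thm:lb-time}).
\item If, with high probability, an algorithm uses $O(\log_\ell n)$ rounds and $O(\ell)$ messages per
node, then any bound on its total that holds with high probability exceeds
$\sqrt n\log^{1/2+\varepsilon}n$ for some constant $\varepsilon>0$ (Theorem~\ref{thm:lb-joint}).
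\end{enumerate}
Thus, under the time and per-node bounds of~\cite{EKRT26} for $\ell\ge2$, a total of
$O(\sqrt n\log^\alpha n)$ messages is achievable with high probability \emph{if and only if}
$\alpha>1/2$.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:slot} introduces the sparse forest and a
simple message-optimal algorithm based on it. Section~\ref{sec:general} gives the fast algorithm, and
Section~\ref{sec:lower} proves the lower bounds. Earlier work is reviewed in
Section~\ref{sec:related}, and Section~\ref{sec:discussion} describes the gaps that remain.

\section{Model and Preliminaries}\label{sec:model}

\textbf{Communication Model.}
We use the model of~\cite{KPPRT,EKRT26}. The network is the complete graph on a set $V$ of $n$
anonymous nodes. The nodes know $n$, have private coins, and start together. Each node addresses its
links through ports $1,\dots,n-1$. The port numbering is arbitrary, fixed in advance, and unknown to
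the nodes. In each round, nodes first send and then receive. Our algorithms obey the \textsf{CONGEST}
limit of $O(\log n)$ bits per link, direction, and round.

\medskip\noindent
\textbf{Complexity Measures.}
The \emph{time} is the number of rounds until all nodes terminate. The \emph{total message complexity}
counts all messages sent. The \emph{per-node message complexity} is the largest number of messages that
one node sends or receives during the whole execution.

\medskip\noindent
\textbf{Implicit Leader Election.}
Every node irrevocably outputs \textsc{leader} or \textsc{non-leader}. An algorithm achieves given
complexity bounds \emph{with error $\delta$} if, for every port numbering, with probability at least
$1-\delta$ exactly one node outputs \textsc{leader} and all the bounds hold. \emph{With high
probability} (w.h.p.) means with error $n^{-c}$ for a constant $c>0$. Our results hold for every such
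constant.

\medskip\noindent
\textbf{Conventions.}
We fix $c$, assume that $n$ is sufficiently large, and let hidden constants depend on $c$. We write
$\log$ for $\log_2$. We use two Chernoff bounds for a binomial variable $X$~\cite{MU}:
$\Pr[|X-\E X|\ge\theta\,\E X]\le2e^{-\theta^2\E X/3}$ for $0<\theta<1$, and
\begin{equation}\label{eq:chernoff}
\Pr[X\ge x]\le2^{-x}\qquad\text{for }x\ge6\,\E X .
\end{equation}
In Sections~\ref{sec:slot} and~\ref{sec:general}, the target error is any $\delta$ with
$n^{-c}\le\delta\le1/8$, and
\[
L=\lceil\ln(8/\delta)\rceil=O(\log n).
\]

\section{Sparse-Intersection Leader Election with Time Slots}\label{sec:slot}

We start with a slow but simple algorithm. It contains the probabilistic core of our approach, and it
has optimal total and per-node message complexity.

\subsection{How the forest is constructed}\label{sec:forest}

The construction has integer parameters $2\le\ell\le n$ and $2\le b\le L$. Set
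\[
s=\bigl\lceil30\,b\sqrt{n/L}\,\bigr\rceil,\qquad a=\lceil L/b\rceil .
\]
Each node joins the set $\cand$ of \emph{candidates} independently with probability $300L/n$. A
candidate draws a uniform \emph{rank} from $\{1,\dots,\lceil n^{c+2}\rceil\}$.

As in~\cite{EKRT26}, each candidate embeds an almost complete $\ell$-ary tree of \emph{logical nodes}
in the network. We number them $0,\dots,s$. The children of $i$ are those of
$\ell i+1,\dots,\ell i+\ell$ that are at most $s$, so the height is
$h\le\lceil\log_\ell s\rceil=O(\log_\ell n)$. The candidate hosts the root $0$, and the tree grows by one
level per round. The host of a logical node places each child independently. With probability $1/n$ it
hosts the child itself. Otherwise it sends the rank and the child's number through a uniformly random
port, and both ends remember the port. No tree is pruned. Hence, given $\cand$, \emph{the hosts of
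all non-root logical nodes are independent and uniform in $V$}.

The \emph{intersection graph} $\Gamma$ has vertex set $\cand$, and two candidates are adjacent if their
trees have a common host. Let $\eta=\lceil2c\rceil+5$. The forest is \emph{good} if:
\begin{enumerate}
\item[(G1)] $270L\le|\cand|\le330L$, and the ranks are distinct;
\item[(G2)] every node hosts at most $\eta$ logical nodes, and at most $2n^{1/4}$ logical nodes share
their host with another logical node;
\item[(G3)] $\Gamma$ has an edge between every two disjoint sets of at least $a$ candidates each.
\end{enumerate}
Messages that cross a link in the same direction and round are bundled. A node that comes to host more
than $\eta$ logical nodes stops as a non-leader. This rule has no effect on a good forest, so we ignore
it when bounding the probability that the forest is good.

\subsection{The Algorithm}

Let $H$ be the graph formed by the hosts and the links used by the forest. A \emph{wave} is the
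standard flood-and-echo procedure~\cite{Chang} in $H$, tagged with the rank of its initiator. It tells
the initiator how many candidates its component contains. A wave sends at most two messages per link
and takes at most $2\Lambda+2$ rounds in a component of diameter at most $\Lambda$. We separate waves by
time slots, a classical device in synchronous elections~\cite{FL}. Fix a constant $\gamma>0$.

\begin{algorithm}[ht]
\caption{Sparse-Intersection Leader Election with Time Slots}\label{alg:slot}
\small
\begin{algorithmic}[1]
\Statex \textbf{Constants:} $\ell=b=2$; \ $\Lambda=660Lh$; \ $\kappa=\lceil2(c+2)/\gamma\rceil$
\Statex \textbf{Phase 1: Candidate Selection and Tree Expansion}
\State Construct the forest. Each candidate picks a uniform slot in $\{1,\dots,\lceil n^{\gamma/2}\rceil\}$.
\Statex \textbf{Phase 2: Waves} (each slot lasts $2\Lambda+2$ rounds)
\State A candidate starts a wave when its slot begins, unless an earlier wave has reached it.
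\State A node that sees more than $\kappa$ waves stops as a non-leader.
\Statex \textbf{Phase 3: Termination}
\State A node outputs \textsc{leader} if it started a wave that counted more than $165L$ candidates and
it saw no wave of higher rank. Otherwise it outputs \textsc{non-leader}.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and Complexity Analysis of Algorithm~\ref{alg:slot}}

The next two lemmas hold for all admissible $\ell$ and $b$.

\begin{lemma}[Set Intersection Probability]\label{lem:good}
The forest is good with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
We have $\E|\cand|=300L$, so the size bounds in (G1) fail with probability at most $2e^{-L}$. Fix a set
$\cand$ that satisfies them. Two ranks coincide with probability at most $|\cand|^2n^{-c-2}\le n^{-c-1}$.

There are $N=|\cand|(s+1)=O(b\sqrt{nL})=O(\sqrt n\log^{3/2}n)$ logical nodes. A node hosts at most one
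root, and the probability that some node hosts $\eta$ non-roots is at most $n(N/n)^\eta\le n^{-c-1}$.
Now place the non-roots one at a time. Each lands on an occupied host with conditional probability at
most $N/n$. Since $N^2/n$ is polylogarithmic, \eqref{eq:chernoff} shows that more than $n^{1/4}$ of them
do so with probability at most $2^{-n^{1/4}}$. Each such landing adds at most two logical nodes that
share a host. This proves (G2), except with probability $O(n^{-c-1})$.

Fix disjoint $A,B\subseteq\cand$ of size $a$, and note that $as\ge30\sqrt{nL}$. If (G2) holds, the trees
of $A$ occupy at least $as-2n^{1/4}\ge as/2$ hosts. The probability that they occupy at least $as/2$
hosts and that all $as$ non-roots of $B$ miss these hosts is at most
\[
\Bigl(1-\frac{as}{2n}\Bigr)^{as}\le\exp\Bigl(-\frac{a^2s^2}{2n}\Bigr)\le e^{-450L}.
\]
There are at most $3^{330L}\le e^{363L}$ pairs $(A,B)$. Hence the probability that (G2) holds and (G3)
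fails is at most $e^{-L}$. The total is $3e^{-L}+O(n^{-c-1})\le\delta/2$.
\end{proof}

The link between (G3) and expansion is well known (see~\cite{Kriv}). We derive the form we need by ball
growing in the style of Awerbuch~\cite{Awe}.

\begin{lemma}[A Large Ball]\label{lem:ball}
Let $k\ge1$ be an integer with $b^k\ge L$. If the forest is good, then some ball of radius $k$ in
$\Gamma$ contains at least $269L$ candidates.
\end{lemma}

\begin{proof}
Note that $a\le b^{k-1}$, $a\le L$, and $ab\le2L$. We claim that some ball of radius $k-1$ has at least
$a$ vertices. Suppose not. Start with $A=\emptyset$ and repeat the following step while $|A|<a$. Pick a
remaining vertex, and let $B_i$ be its ball of radius $i$ in the remaining graph. Since
$|B_{k-1}|<a\le b^{k-1}$, some $i<k-1$ satisfies $|B_{i+1}|<b|B_i|$. Add $B_i$ to $A$ and delete
$B_{i+1}$.

Each step adds fewer than $a$ vertices, so $|A|<2a$ throughout. At most $b|A|<4L$ vertices are ever
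deleted. The process therefore ends with $|A|\ge a$ and with at least $266L\ge a$ vertices remaining. No
remaining vertex is adjacent to $A$, contrary to (G3). This proves the claim.

Take a ball of radius $k-1$ with at least $a$ vertices. It has no edge to the complement of the concentric
ball of radius $k$. By (G3), that complement has fewer than $a\le L$ vertices.
\end{proof}

\begin{theorem}[Correctness and Complexity Bounds]\label{thm:slot}
Let $\gamma>0$ be a constant and let $n^{-c}\le\delta\le1/8$. Algorithm~\ref{alg:slot} obeys the
\textsf{CONGEST} limit and achieves the following bounds with error $\delta$:
\begin{enumerate}
\item \textbf{Time Complexity:} $O(n^\gamma)$ rounds.
\item \textbf{Total Message Complexity:} $O(\sqrt{n\log(1/\delta)})$ messages.
\item \textbf{Per-Node Message Complexity:} $O(1)$ messages.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a good forest, some $\kappa+1$ candidates share a slot with probability at most
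$|\cand|^{\kappa+1}n^{-\gamma\kappa/2}\le\delta/2$. Assume that the forest is good and that this does not
happen.

\textbf{Safety and liveness.} The components of $H$ correspond to those of $\Gamma$, and each has
diameter at most $2h|\cand|\le\Lambda$. In each component, waves therefore start only in the first slot
chosen by one of its candidates. There are at most $\kappa$ of them, and each covers the component within
that slot. By Lemma~\ref{lem:ball} and (G1), exactly one component has more than $165L$ candidates. Its
highest-ranked initiator is the only leader.

\textbf{\textsf{CONGEST}.} By the two stopping rules, a bundle always consists of $O(1)$ items of
$O(\log n)$ bits.

\textbf{Complexity.} The time is $O(n^{\gamma/2}\log^2n)=O(n^\gamma)$. The graph $H$ has $O(\sqrt{nL})$
links and maximum degree at most $3\eta$, and each link carries $O(1)$ messages.
\end{proof}

\section{The Generalized Sparse-Intersection Framework}\label{sec:general}

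We now replace the time slots by a short computation on $\Gamma$. Let $2\le\ell\le n$ and
$1\le k\le\log n$ be integers, and construct the forest with $b=\lceil L^{1/k}\rceil$.

\subsection{An Informal Description of the Strategy}

\begin{enumerate}
\item \emph{Local majorities.} Only candidates that can certify more than $165L$ candidates within
distance $k$ compete. Any two such balls meet, so ranks have to travel only $2k$ steps in $\Gamma$.
\item \emph{Counting with one message.} A list of ranks is too long for \textsf{CONGEST}. Each candidate
instead picks a \emph{label} from a range of size $O(L)$, and sets of labels travel as bit vectors.
Repeated labels can only cause undercounting, which does not endanger safety.
\item \emph{Paying for the trees once.} Very few logical nodes lie on a path from a root to an
intersection. After the expansion, only these nodes communicate.
\end{enumerate}

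\subsection{The Algorithm}

A logical node is \emph{shared} if its host also hosts a logical node of another tree. It is a
\emph{relay} if it is shared or has a shared descendant. Relays are identified in $h$ rounds, from the
deepest level upward: each relay notifies its parent. As with the silent pulse of~\cite{EKRT26}, all other
logical nodes send nothing.

Suppose that each candidate holds a value, and let $\vee$ be either set union or maximum. The procedure
$\textsc{Exchange}(\vee)$ takes $2h$ rounds. In the first $h$ rounds, each candidate's value travels down
through the relays of its tree. Each host of shared logical nodes then combines their values with $\vee$
and hands the result to all of them. In the last $h$ rounds, these results travel up through the relays
and are combined with $\vee$ on the way. Each candidate finally combines what it receives with its own
value. Thus \emph{each candidate's value is replaced by the $\vee$ of the values in its closed neighborhood
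in $\Gamma$}.

\begin{algorithm}[ht]
\caption{Sparse-Intersection Leader Election}\label{alg:main}
\small
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Candidate Selection and Tree Expansion}
\State Construct the forest with $b=\lceil L^{1/k}\rceil$, and identify the relays.
\Statex \textbf{Phase 2: Counting}
\State Each candidate $v$ picks a uniform label in $\{1,\dots,30000L\}$ and sets $S_v\gets\{\text{its label}\}$.
\State Apply $\textsc{Exchange}(\cup)$ to the sets $S_v$, $k$ times.
\State A candidate $v$ becomes \emph{central} if $|S_v|>165L$.
\Statex \textbf{Phase 3: Comparison}
\State Each candidate $v$ sets $m_v$ to its rank if it is central, and to $0$ otherwise.
\State Apply $\textsc{Exchange}(\max)$ to the values $m_v$, $2k$ times.
\Statex \textbf{Phase 4: Termination}
\State A node $v$ outputs \textsc{leader} if it is central and $m_v$ equals its rank, and
\textsc{non-leader} otherwise.
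\end{algorithmic}
\end{algorithm}

We add one stopping rule: a node that is about to place more than $\eta$ children through a single port
in one round stops as a non-leader. By (G2), this rule too has no effect on a good forest.

\subsection{Correctness and Analysis of Algorithm~\ref{alg:main}}

\begin{theorem}[Safety]\label{thm:safety}
If the forest is good, then at most one leader is elected.
\end{theorem}

\begin{proof}
After Phase~2, $S_v$ is the set of labels in the ball of radius $k$ around $v$. The ball of a central
candidate thus has more than $165L\ge|\cand|/2$ vertices, and any two central candidates are within
distance $2k$. After Phase~3, every central candidate holds the largest rank of a central candidate. By
(G1), this rank has only one owner.
\end{proof}

\begin{theorem}[Liveness]\label{thm:liveness}
With probability at least $1-\delta$, the forest is good and exactly one leader is elected.
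\end{theorem}

\begin{proof}
Fix a good forest and reveal the labels one at a time. Each repeats an earlier label with conditional
probability at most $330/30000=0.011$. The probability of at least $60L$ repetitions is therefore at most
$2^{330L}\cdot0.011^{60L}\le e^{-L}\le\delta/8$. Otherwise, the ball of Lemma~\ref{lem:ball} contains at
least $209L$ distinct labels, so a central candidate exists. The highest-ranked central candidate is then
elected. Lemma~\ref{lem:good} and Theorem~\ref{thm:safety} complete the proof.
\end{proof}

\begin{theorem}[\textsf{CONGEST}]
Every message of Algorithm~\ref{alg:main} has $O(\log n)$ bits.
\end{theorem}

\begin{proof}
A message between logical nodes contains a rank, the number of a logical node, and at most one value. The
value is a rank or a vector of $30000L=O(\log n)$ bits. By the stopping rules, $O(1)$ such messages are
bundled together.
\end{proof}

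\begin{theorem}[Complexity Bounds]\label{thm:main}
Let $2\le\ell\le n$ and $1\le k\le\log n$ be integers, and let $n^{-c}\le\delta\le1/8$.
Algorithm~\ref{alg:main} achieves the following bounds with error $\delta$:
\begin{enumerate}
\item \textbf{Time Complexity:} $O(k\log_\ell n)$ rounds.
\item \textbf{Total Message Complexity:} $O\bigl(\sqrt n\,\log^{1/2+1/k}(1/\delta)\bigr)$ messages.
\item \textbf{Per-Node Message Complexity:} $O(k\ell)$ messages.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the event of Theorem~\ref{thm:liveness}.

\textbf{Time:} Phase~1 and each of the $3k$ exchanges take $2h=O(\log_\ell n)$ rounds.

\textbf{Total Messages:} Phase~1 sends at most $2|\cand|s=O(b\sqrt{nL})$ messages, and $b\le2L^{1/k}$.
By (G2), there are at most $2n^{1/4}h$ non-root relays. An exchange sends two messages for each of them,
so all exchanges together send $O(khn^{1/4})=o(\sqrt n)$ messages.

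\textbf{Per-Node Complexity:} A node hosts at most $\eta$ logical nodes. Each handles at most
$2(\ell+1)$ messages in Phase~1 and in each exchange.
\end{proof}

\begin{corollary}\label{cor:main}
Let $2\le\ell\le n$. Each of the following is achievable w.h.p.
\begin{enumerate}
\item For any fixed $\varepsilon>0$: time $O(\log_\ell n)$, $O(\ell)$ messages per node, and
$O(\sqrt n\log^{1/2+\varepsilon}n)$ messages in total.
\item Time $O(\log_\ell n\cdot\log\log n)$ and $O(\sqrt{n\log n})$ messages in total, with
$O(\ell\log\log n)$ messages per node. If $\ell\ge(\log\log n)^2$, then $O(\ell)$ messages per node suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=n^{-c}$, with $k=\lceil1/\varepsilon\rceil$ for the first item and $k=\lceil\log\log n\rceil$
for the second. For the last sentence, use the branching factor $\lceil\sqrt\ell\,\rceil$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

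In this section messages may have any length. We give every node an independent, uniformly random port
numbering. A guarantee that holds for every numbering also holds for a random one.

\subsection{Total Message Complexity}

The lower bounds of~\cite{KPPRT,KRTZ} exploit parts of the network that never hear from each other. We
sharpen this idea with a switching argument. We move a leader from one successful execution to another,
which produces two failed executions.

\begin{theorem}[Message Lower Bound]\label{thm:lb-msg}
Let $0<\delta\le1/8$ and let $M$ be an integer. Suppose that an algorithm elects exactly one leader with
probability at least $1-\delta$, and sends at most $M$ messages with probability at least $1/2$. Then
\[
2M+1\ \ge\ \min\Bigl\{n/4,\ \sqrt{n\ln(1/(2\delta))}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $z=2M+1$, and assume $z\le n/4$. The \emph{tape} of a node consists of its coins and its port
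numbering. The tapes are independent, and their vector $\omega$ determines the execution. Let $G$ be the
event that there is exactly one leader and at most $M$ messages are sent. Then $\Pr[G]\ge3/8$. For
$\omega\in G$, let $A(\omega)$ consist of the leader and all nodes that send or receive. Let
$S(\omega)\subseteq A(\omega)$ be the leader's component in the graph of used links. Both sets have at most
$z$ nodes.

Take independent $\omega,\omega'$. Let $F$ be the event that both lie in $G$ and
$A(\omega)\cap S(\omega')=\emptyset$. The distribution of the tapes is invariant under renaming the nodes.
So, given $G$ and its size, $A(\omega)$ is a uniformly random set, and
\[
\Pr[F]\ge\Pr[G]^2\Bigl(1-\frac z{n-z}\Bigr)^{z}\ge\frac9{64}\,e^{-2z^2/n}.
\]

Fix $S\subseteq V$, and exchange the tapes of $S$ between $\omega$ and $\omega'$. This turns $\omega$ into
$\alpha$ and $\omega'$ into $\beta$, and $(\alpha,\beta)$ has the same distribution as $(\omega,\omega')$.
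Suppose that $F$ holds with $S(\omega')=S$. In neither $\omega$ nor $\omega'$ does a message cross between
$S$ and $V\setminus S$. By induction on the rounds, each node then behaves in $\alpha$ and in $\beta$ as it
did in the execution that supplied its tape. Hence $\beta$ has no leader, while $\alpha$ has exactly two
leaders, and $S$ is the component of one of them.

Let $p_i$ be the probability of exactly $i$ leaders. Summing over $S$ gives
\[
\Pr[F]\le p_0\sum_S\Pr[\text{there are exactly two leaders, and $S$ is the component of one}]\le2p_0p_2 .
\]
Since $p_0+p_2\le\delta$, we have $2p_0p_2\le\delta^2/2$. The two bounds on $\Pr[F]$ yield
$\delta\ge\frac12e^{-z^2/n}$.
\end{proof}

By Markov's inequality, the same asymptotic bound applies to the expected number of messages. Together
with Theorem~\ref{thm:slot}, this settles the message complexity.

\begin{corollary}
For $n^{-c}\le\delta\le1/8$, the total message complexity of implicit leader election with error $\delta$
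is $\Theta(\sqrt{n\log(1/\delta)})$.
\end{corollary}

\subsection{Time versus Per-Node Message Complexity}

From now on we reveal the port numberings lazily. A port of $v$ is \emph{exposed} once $v$ has sent or
received through it. Sending through an unexposed port \emph{opens} it. An opened port leads to a uniform
node among those other than $v$ that are not behind an exposed port of $v$. Likewise, after all openings of
a round, a message whose sender is not behind an exposed port of $v$ arrives through a uniform unexposed
port. We let a separate part of $v$'s coins choose this port.

\begin{theorem}[Time Lower Bound]\label{thm:lb-time}
Let $\ell\ge2$. If an algorithm achieves time $T$ and per-node message complexity $\ell$ with error
$n^{-c}$, then $T=\Omega(\log_\ell n)$.
\end{theorem}

\begin{proof}
We may assume $c\le1$. Theorem~\ref{thm:lb-msg} gives $T\ge1$. Let $d=\ell+3$ and
$D=(14d)^{2T+2}\lceil\log n\rceil$. It suffices to show $D>n^{c/10}$, so suppose that $D\le n^{c/10}$.

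\textbf{Reduction to a random graph.} Give each node a list of $d$ \emph{pointers} with independent uniform
targets in $V$. To open a port, a node takes its next pointer whose target is neither itself nor behind an
exposed port. It stops if there is no such pointer, or if it already has $\ell$ exposed ports. Simultaneous
arrivals receive their ports in the order of random real priorities, which are part of the senders' coins.
Unless a node stops, this simulates the algorithm exactly. The probability that some node has fewer than
$\ell$ distinct targets other than itself is at most $n\binom d4(d/n)^4\le1/n$. So the number $X$ of leaders
satisfies
\begin{equation}\label{eq:X}
\Pr[X\ne1]\le2n^{-c}.
\end{equation}
Let $B_r(v)$ be the ball of radius $r$ around $v$ in the undirected graph of pointers. The \emph{pattern} of
$v$ consists of $v$ and all pointers with an end in $B_T(v)$, with their targets. Its vertex set is
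$B_{T+1}(v)$. By induction on the rounds, the pattern and the coins of $B_T(v)$ determine the output of $v$.

\textbf{Balls are small.} Let $D_r=(14d)^r\lceil\log n\rceil$. Explore from $v$ by breadth-first search, and
suppose that $|B_r(v)|\le D_r\le D$. The pointers of nodes outside $B_r(v)$ are conditionally independent and
uniform in $V\setminus B_{r-1}(v)$, where $B_{-1}(v)=\emptyset$. The number of them that enter $B_r(v)$ has
mean at most $2dD_r$. By~\eqref{eq:chernoff}, it exceeds $12dD_r$ with probability at most $n^{-12}$.
Otherwise $|B_{r+1}(v)|\le(1+d+12d)D_r\le D_{r+1}$. Hence, except with probability $n^{-10}$,
\begin{equation}\label{eq:balls}
|B_{2T+2}(v)|\le D\quad\text{for all }v .
\end{equation}

\textbf{Disjoint patterns are almost independent.} Call a pattern \emph{small} if it has at most $D$
vertices. Take at most four vertex-disjoint small patterns. Suppose that altogether they specify $f$
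pointers, and that their balls of radius $T$ contain $x$ nodes. They all occur exactly when these $f$
pointers have the specified targets and all other pointers avoid these $x$ nodes. This has probability
\[
n^{-f}(1-x/n)^{nd-f}=n^{-f}e^{-dx}\,e^{O(dD^2/n)}=(1+o(1))\,n^{-f}e^{-dx},
\]
and $n^{-f}e^{-dx}$ factors over the patterns. The coins on disjoint patterns are independent.

Let $\pi(\beta)$ be the probability that the small pattern $\beta$ occurs and its center is a leader, and let
$\mu=\sum_\beta\pi(\beta)$. By~\eqref{eq:X} and~\eqref{eq:balls}, $\mu\ge1/2$. Let $Y_j$ count the ordered
$j$-tuples of leaders with pairwise disjoint small patterns. For $j\le4$ we have shown that
\[
\E Y_j=(1+o(1))\sum_{\beta_1,\dots,\beta_j\text{ disjoint}}\pi(\beta_1)\cdots\pi(\beta_j).
\]
In particular, $\E Y_4\le2\mu^4$. By symmetry, a pattern drawn from $\pi/\mu$ contains any given node with
probability at most $D/n$. Two independent draws thus intersect with probability at most $D^2/n=o(1)$, and
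so $\E Y_2\ge\mu^2/2$.

\textbf{Two leaders are too likely.} Under~\eqref{eq:balls}, all patterns are small and each meets at most $D$
patterns, itself included. If moreover $X\ge6D$, then $Y_4\ge(X-3D)^4\ge X^4/16$. Therefore
$\E X^4\le(6D)^4+32\mu^4+n^{-6}=O(D^4\mu^4)$. Since $Y_2\le X^2$, the Cauchy--Schwarz inequality gives
\[
\Pr[X\ge2]\ge\Pr[Y_2>0]\ge\frac{(\E Y_2)^2}{\E X^4}=\Omega(D^{-4})=\Omega(n^{-2c/5}),
\]
which contradicts~\eqref{eq:X}.
\end{proof}

\subsection{Time and Total Messages Cannot Both Be Optimal}\label{sec:joint}

\begin{theorem}[Joint Lower Bound]\label{thm:lb-joint}
Let $\ell\ge2$ and $1\le k\le\frac1{500}\log\log\log n$ be integers, and let $\varepsilon=2^{-250k}$. For
sufficiently large $n$, no algorithm achieves, with error $n^{-c}$, time $k\log_\ell n$, per-node message
complexity $\ell$, and total message complexity $\sqrt n\log^{1/2+\varepsilon}n$.

Consequently, achieving per-node complexity $\ell$ and total complexity $O(\sqrt{n\log n})$ w.h.p.\ requires
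time $\Omega(\log_\ell n\cdot\log\log\log n)$.
\end{theorem}

The second statement follows from the first with the largest allowed $k$, since
$\varepsilon\ge(\log\log n)^{-1/2}$ and hence $\log^\varepsilon n\to\infty$.

The plan is to divide the active nodes into about $\ln n$ groups, and the time into phases. If a group that
has heard from few others could grow quickly, then many groups would do so at once with probability
$n^{-o(1)}$, and the message bound would fail. So groups grow slowly, and the leader's group hears from few
others. But then two leaders appear with probability $n^{-o(1)}$.

\medskip\noindent
\textbf{Parameters.} Suppose that such an algorithm exists. Set
\begin{gather*}
\lambda=\ln n,\qquad K=\lceil\lambda\rceil,\qquad \nu=\sqrt{n/\lambda},\qquad q=80k,\qquad
\tau=1+\bigl\lfloor\tfrac1{40}\log_{\ell+2}n\bigr\rfloor,\\
C=\bigl\lfloor\lambda^{1/(2\cdot8^{q+1})}\bigr\rfloor,\qquad w_i=C^{2\cdot8^i},\qquad
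M=C\sqrt{n\lambda},\qquad T=q\tau .
\end{gather*}
Thus $M=C\lambda\nu$, $M\nu=Cn$, $w_{i+1}=w_i^8$, and $w_{q+1}\le\lambda$. We have
$\lambda^\varepsilon=e^{\Omega(\sqrt{\ln\lambda})}$ and $C\ge\lfloor\lambda^{64\varepsilon}\rfloor$, so
$C\ge2\lambda^\varepsilon\ge\ln K$. It follows that
$\sqrt n\log^{1/2+\varepsilon}n\le M\le\lambda\sqrt n$. Also $T\ge k\log_\ell n$, because $\ell+2\le\ell^2$.
The algorithm therefore achieves time $T$ and total $M$. We make every node stop after round $T$, and stop
rather than open more than $\ell$ ports. This does not affect successful executions. \emph{Phase} $i$
consists of rounds $(i-1)\tau+1,\dots,i\tau$.

\medskip\noindent
\textbf{An idealized process.} A node is a \emph{seed} if its coins would make it send a message or become
leader within $T$ rounds when it receives nothing. A non-seed is silent until it is contacted.

Take $K$ \emph{groups}, each consisting of $\lfloor n/K\rfloor$ perfect $\ell$-ary trees of depth $T$. Order
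the vertices of this forest by group, and within all groups in one fixed way that lists siblings in their
natural order. Every vertex runs the algorithm with independent coins. The coins of non-roots are conditioned
to be those of non-seeds. Initially, the \emph{active} vertices are the roots that are seeds. Every ordered
pair of vertices is \emph{marked} independently with probability $1/n$.

We name the $i$th opening that a vertex $v$ ever makes by the $i$th child $x$ of $v$. The openings of a round
are resolved in the order of their names. A vertex $y\ne v$ is \emph{eligible} for $x$ if it is currently
active and not behind an exposed port of $v$. We \emph{inspect} the pairs $(x,y)$ for all eligible $y$.
\begin{itemize}
\item If none is marked, then $x$ becomes active and the port leads to $x$.
\item Otherwise the port leads to the first eligible $y$ for which $(x,y)$ is marked, and $x$ stays inactive
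forever. We call $(x,y)$ a \emph{collision} with \emph{endpoints} $v$ and $y$.
\end{itemize}
In both cases the two ends become \emph{linked}. The messages are then delivered, and new arrivals receive
their ports in the order of the senders. No pair is inspected twice.

The \emph{history} of a vertex records when it became active, what it sent and received, and which vertex is
behind each exposed port. The \emph{volume} of a group is its number of active vertices. A run is
\emph{regular} if it has at most $3M$ seeds, at most $M$ openings, at most $n^{1/10}$ collisions, and exactly
one leader. A regular run has at most $4M$ active vertices.

\begin{lemma}[Transfer]\label{lem:transfer}
The run is irregular with probability at most $2n^{-c}$.
\end{lemma}

\begin{proof}
In a successful real execution, every seed sends, receives, or is the leader, so there are at most
$2M+1\le3M$ seeds. The number of seeds is binomial, so its mean is at most $4M$. Set aside $n\bmod K$ real
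nodes and condition on none of them being a seed. This event has probability $1-o(1)$, so the error becomes
at most $(1+o(1))n^{-c}$.

Match the other nodes with the roots, and identify each seed with its root. Identify a non-seed with the
vertex $x$ when the opening $x$ is the first to reach it, and reveal its coins only then. The real execution
now follows the idealized process, except for the probabilities with which openings are resolved.

Consider one of the first $M$ openings of a run with at most $3M$ seeds. It has $r\le4M$ eligible vertices.
In the real execution each of them is chosen with probability $1/n'$, where $n-1-M\le n'\le n$. In the
idealized process each is chosen with probability at most $1/n\le1/n'$. For the remaining outcome, activation,
the ratio of the idealized to the real probability is
\[
\frac{(1-1/n)^r}{1-r/n'}\le\exp\bigl(O(M^2/n^2)\bigr).
\]
For fixed coins, a sequence of at most $M$ outcomes is therefore at most $\exp(O(M^3/n^2))=1+o(1)$ times as
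likely in the idealized process as in the real one. The coins and the first $M$ outcomes decide whether there
are more than $3M$ seeds, more than $M$ openings, or a number of leaders other than one. So the union of these
events has idealized probability at most $(1+o(1))n^{-c}$.

Finally, each of these openings is a collision with conditional probability at most $4M/n$.
By~\eqref{eq:chernoff}, more than $n^{1/10}$ of them are collisions with probability at most $2^{-n^{1/10}}$.
\end{proof}

\begin{lemma}[Collisions Are Few and Far Apart]\label{lem:typical}
With probability $1-o(1)$, the run is regular and has the following properties.
\begin{enumerate}
\item[(a)] Every group has at most $w_0\nu$ seeds.
\item[(b)] For $1\le i\le q$, if a group has volume at most $w_i\nu$ after round $i\tau$, then fewer than
$w_i^2$ of the collisions so far have an endpoint in it.
\item[(c)] If $\tau\ge2$, then no two distinct collisions have endpoints within forest distance $2\tau$ of
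each other.
\end{enumerate}
\end{lemma}

\begin{proof}
The expected number of seeds in a group is at most $4M/K\le4C\nu$, and $w_0=C^2$. So (a) follows
from~\eqref{eq:chernoff}.

For (b) and (c), note that each inspected pair is marked with probability $1/n$, independently of the past.
In a regular run, a group as in (b) has made at most $w_i\nu+n^{1/10}\le2w_i\nu$ openings. The number of
inspected pairs with a coordinate in the group is then at most $2w_i\nu\cdot4M+M\cdot w_i\nu=9Cw_in$.
By~\eqref{eq:chernoff}, the first $9Cw_in$ such pairs include $w_i^2$ marked ones with probability at most
$2^{-w_i^2}$. Since $C\ge\ln K$, a union bound over the $Kq$ choices of group and $i$ proves (b).

If $\tau\ge2$, then $\ell\le n^{1/40}$, and a forest ball of radius $2\tau$ has at most
$(\ell+2)^{4(\tau-1)}\le n^{1/10}$ vertices. Call an inspected pair $(x,y)$ \emph{dangerous} if $y$ or the
parent of $x$ is within forest distance $2\tau$ of an endpoint of an earlier collision. A regular run has at
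most $2n^{1/5}(4\ell M+M)=o(n)$ dangerous pairs. So the probability that the run is regular and has a marked
dangerous pair is $o(1)$. This proves (c).
\end{proof}

\noindent
\textbf{Forecasts.} Let $t\le T-\tau$. Starting after round $t$, continue a group alone for $\tau$ rounds.
Discard all messages on links created by collisions, and let every opening $x$ activate $x$. The resulting
volume is the \emph{forecast} of the group at round $t$. It is determined by the group's coins and its
histories through round $t$.

\begin{lemma}[Forecasts Are Accurate]\label{lem:forecast}
In a regular run, the absolute differences between the forecasts at round $t$ and the volumes after round
$t+\tau$ sum, over all groups, to at most $n^{1/5}$. In particular, the forecasts sum to less than $5M$.
\end{lemma}

\begin{proof}
For each collision $(x,y)$ of the run, call $x$ and the two endpoints \emph{sites}. We claim that a vertex at
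forest distance at least $j$ from all sites has the same history through round $t+j$ in the run and in the
forecast. This is clear for $j=0$. For $j\ge1$, such a vertex $v$ is not a site. So all its links are forest
edges, and neither the opening named $v$ nor any opening made by $v$ is a collision. By induction, $v$ and its
forest neighbors have the same histories through round $t+j-1$. They act identically in round $t+j$, and the
claim follows.

After $\tau$ rounds, only vertices within distance $\tau-1$ of a site can differ. There are at most
$3n^{1/10}(\ell+2)^{\tau-1}\le n^{1/5}$ of them.
\end{proof}

\noindent
\textbf{Cones.} The \emph{cone} of a group $g$ at round $t$ collects what has influenced $g$. Let $U_t$ be the
set of vertices of $g$ that are active after round $t$. For $r=t,\dots,1$, let $U_{r-1}$ consist of $U_r$, all
vertices linked to $U_r$ by the end of round $r$, and the parents of all these vertices. Every vertex of $U_0$
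is active after round $t$. Let $Z$ be the set of collisions that occur in some round $r\le t$ and have an
endpoint in $U_r$, and let
\[
P=U_0\cup\{x:(x,y)\in Z\}.
\]
The cone is \emph{$(m,Q)$-small} if $P$ meets at most $m$ groups and $|P|\le Q$.

The next lemma says that whatever a group does with a small cone can be repeated by several groups at a
controlled cost. It is proved in Appendix~\ref{app:plant}.

\begin{lemma}[Replication]\label{lem:plant}
Let $\Pi$ be either the property ``the forecast is at least $\phi$'', for a fixed $\phi$, or the property
``the group contains a leader''. Let $j,m$ be positive integers with $jm\le K$. Suppose that, with probability
at least $p$, some group has $\Pi$ and an $(m,Q)$-small cone at round $t$. Then, with probability at least
\[
\bigl(pK^{-m}\bigr)^j\exp(-6jQM/n),
\]
the run is irregular or at least $j$ groups have $\Pi$ at round $t$.
\end{lemma}

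\begin{proof}[Proof of Theorem~\ref{thm:lb-joint}]
For $0\le i<q$, let $\Pi_i$ say that the forecast is at least $w_{i+1}\nu/2$. Let $\Pi_q$ say that the group
contains a leader. For $0\le i\le q$, let $E_i$ be the event that some group has $\Pi_i$ and a
$(w_i^3,2w_i^4\nu)$-small cone at round $i\tau$.

\textbf{Each $E_i$ has probability less than $1/K$.} Put $j=\lceil10C\lambda/w_{i+1}\rceil$ if $i<q$, and
$j=2$ if $i=q$. A run in which $j$ groups have $\Pi_i$ is irregular. For $i=q$ it has two leaders. For $i<q$
its forecasts sum to at least $5C\lambda\nu=5M$, and Lemma~\ref{lem:forecast} applies. Let $\Phi=14jCw_i^4$.
If $i<q$, then $j\le11C\lambda/w_i^8$, so $\Phi\le154C^2\lambda/w_i^4\le154\lambda/C^6$. If $i=q$, then
$\Phi\le28w_q^5\le28\lambda^{5/8}$. In both cases $\Phi=o(\lambda)$, and in particular $jw_i^3\le K$.

Suppose that $\Pr[E_i]\ge1/K$. Recall that $M\nu=Cn$ and $\ln K\le C$. By Lemma~\ref{lem:plant}, the run is
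irregular with probability at least
\[
\exp\bigl(-j\,[(w_i^3+1)\ln K+12Cw_i^4]\bigr)\ge e^{-\Phi}=n^{-o(1)}.
\]
This contradicts Lemma~\ref{lem:transfer}.

\textbf{Some $E_i$ must occur.} Since $q=o(K)$, there is a run that has all the properties in
Lemma~\ref{lem:typical} and lies in no $E_i$. We show by induction on $i$ that in this run every group has,
at round $i\tau$, volume at most $w_i\nu$ and a $(w_i^3,2w_i^4\nu)$-small cone. The volume bound for $i=0$ is
property~(a).

Assume the volume bounds up to $i$, and consider a cone at round $i\tau$. Let $1\le i'\le i$. Each vertex of
$U_{(i'-1)\tau}$ is reached from $U_{i'\tau}$ by a walk of at most $2\tau$ steps. The walk uses forest edges
and links created by collisions in the first $i'$ phases. It uses at most one distinct collision link. For
$\tau=1$ this holds by the definition of a cone, and for $\tau\ge2$ it follows from~(c). By~(b), the set
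$U_{(i'-1)\tau}$ therefore meets at most $w_{i'}^2$ times as many groups as $U_{i'\tau}$. Hence $U_0$, and so
also $P$, meets at most
\[
\prod_{i'=1}^{i}w_{i'}^2\le w_i^{16/7}\le w_i^3
\]
groups. Moreover, $|P|\le w_i^3\cdot w_i\nu+n^{1/10}\le2w_i^4\nu$. So all cones at round $i\tau$ are small as
claimed. If $i<q$, then all forecasts at round $i\tau$ are below $w_{i+1}\nu/2$, because $E_i$ fails. By
Lemma~\ref{lem:forecast}, all volumes after round $(i+1)\tau$ are at most $w_{i+1}\nu$. This completes the
induction.

The run is regular, so some group contains a leader. That group has a $(w_q^3,2w_q^4\nu)$-small cone at round
$T$. Thus the run lies in $E_q$, a contradiction.
\end{proof}

\section{Related Work}\label{sec:related}

Trade-offs between time and messages for elections in complete networks go back to Afek and Gafni~\cite{AG}.
Kutten, Robinson, Tan, and Zhu~\cite{KRTZ} sharpened the deterministic trade-offs. They also showed that Las
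Vegas algorithms need $\Omega(n)$ messages in expectation, even for implicit election. Sublinear message
complexity thus requires a positive error probability, and Theorem~\ref{thm:lb-msg} quantifies the dependence
on it.

The closest works are~\cite{KPPRT} and~\cite{EKRT26}. Sampling $\Theta(\log n)$ ranked candidates and letting
them meet through the birthday paradox is due to~\cite{KPPRT}. Their $\Omega(\sqrt n)$ bound uses random port
numberings and disjoint ``influence clouds'', and it is the starting point of Section~\ref{sec:lower}. The
almost complete logical trees, the use of silence on the way back to the root, and the bound on the number of
logical nodes per host come from~\cite{EKRT26}.

In an earlier paper, Emek, Kutten, Rafael, and Taubenfeld~\cite{EKRT25} obtain a sublinear election algorithm
for asynchronous complete networks through their team formation problem. The leader is determined by gathering
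a majority of $\Theta(\log n)$ tokens, with $O(\sqrt n\log^{3/2}n)$ messages in expectation. We use the same
majority principle. Our saving comes from certifying the majority in a sparse intersection graph. The doubly
exponential sequence $w_i$ in Section~\ref{sec:joint} parallels the one in Valiant's lower bound for finding a
maximum with parallel comparisons~\cite{Val}.

For general graphs, message bounds in terms of mixing time and conductance appear in~\cite{KPPRT,GRS,KM}.
Already at diameter two, $\Omega(n)$ messages are necessary~\cite{CPR}; see~\cite{SBM} for a recent analysis of
that setting. With quantum communication, which is outside our model, $\tilde O(n^{1/3})$ messages suffice in
complete networks~\cite{DMP}.

\section{Discussion}\label{sec:discussion}

\textbf{What is settled.} In anonymous synchronous complete graphs, implicit leader election w.h.p.\ takes
$\Theta(\sqrt{n\log n})$ messages. With $O(\ell)$ messages per node, where $2\le\ell\le n$, it takes
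$\Theta(\log_\ell n)$ rounds. At this optimal time, the exponent $3/2$ in the message bound of~\cite{EKRT26} can
be replaced by every constant above $1/2$, and not by $1/2$. These results are asymptotic, and we have not
tried to optimize the constants.

\medskip\noindent
\textbf{Open questions.} The joint trade-off is not determined exactly.
\begin{itemize}
\item \emph{The exponent.} With per-node complexity $O(\ell)$ and time $k\log_\ell n$, for a large constant $k$,
the best exponent of $\log n$ lies between $1/2+2^{-O(k)}$ and $1/2+O(1/k)$. What is its true dependence on $k$?
\item \emph{The time of message-optimal algorithms.} For $\ell\ge(\log\log n)^2$, it exceeds $\log_\ell n$ by a
factor between $\Omega(\log\log\log n)$ and $O(\log\log n)$. With $O(1)$ messages per node we only obtain time
$O(n^\gamma)$. Is polylogarithmic time possible there?
\item \emph{Expected messages.} Theorem~\ref{thm:lb-joint} needs the message bound to hold w.h.p. Does a similar
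separation hold when only the expectation is bounded?
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}

The idealized process can be run on any subset of the groups. Once the coins and marks are fixed, it is
deterministic. We first show that a cone is reproduced whenever nothing interferes with it.

\begin{lemma}[Replay]\label{lem:replay}
Let $(U_r)_{r\le t}$, $Z$, $P$ be the cone of a group $g$ at round $t$ in a run $R$, and let $I$ be a set of
groups of $R$ that contains $g$ and covers $P$. Let $R'$ be a run that includes the groups of $I$, with the same
coins on them. Suppose that in $R'$ all pairs of $Z$ are marked, and that no other marked pair with a coordinate
in $P$ is inspected in rounds $1,\dots,t$. Then, for every $r\le t$, the vertices of $U_r$ have the same histories
through round $r$ in both runs. Moreover, at round $t$ the group $g$ has the same active vertices and the same
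cone in both runs.
\end{lemma}

\begin{proof}
We use induction on $r$. The case $r=0$ holds because the coins agree. Assume the claim up to $r-1$. In round
$r$, the vertices of $U_{r-1}$ then make the same openings and send the same messages in both runs. We check
three facts about the openings of round $r$.

\emph{(i) If $x\in U_0$ is activated in $R$ by a parent in $U_{r-1}$, then the same happens in $R'$.} The
opening $x$ is made in $R'$. We have $x\in P$, and no pair of $Z$ starts with $x$. So no inspected pair $(x,y)$
is marked.

\emph{(ii) If $(x,y)\in Z$ is a collision of round $r$ in $R$, then it is one in $R'$.} Let $v$ be the parent of
$x$. The set $U_{r-1}$ contains $v$, $y$, and the parent of $y$, if there is one. So the opening $x$ is made in
$R'$. When it is resolved, $y$ is active, either from an earlier round or by~(i). Also, $y$ was not behind an
exposed port of $v$ before round $r$. Suppose that an earlier opening $x'$ of $v$ in this round led to $y$ in
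$R'$. Since $y\in P$, either $x'=y$ or $(x',y)\in Z$. In both cases $x'$ led to $y$ in $R$ as well, which
contradicts the eligibility of $y$ for $x$ in $R$. Thus $y$ is eligible in $R'$. Since $x\in P$, the pair $(x,y)$
is the only marked pair inspected for $x$.

\emph{(iii) If an opening $x$ leads to $y\in U_r$ in round $r$ of $R'$, then it does so in round $r$ of $R$.} If
$x=y$, the parent of $x$ lies in $U_{r-1}$ and makes this opening in round $r$ of $R$. It activates $x$, because
all vertices of $U_0$ become active in $R$. If $x\ne y$, then $(x,y)$ is marked and inspected, so it lies in $Z$.
Let $r'$ be its round in $R$. The parent of $x$ lies in $U_{r'-1}\subseteq U_{\min\{r,r'\}-1}$, so it makes the
same openings in round $\min\{r,r'\}$ of both runs. An opening is made only once, so $r'=r$.

By (i)--(iii), the openings of round $r$ that start or end in $U_r$ are the same in both runs and have the same
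outcomes. Every vertex linked to $U_r$ lies in $U_{r-1}$. Hence each vertex of $U_r$ receives the same messages
from the same senders, and assigns them the same ports. This completes the induction.

The seeds of $g$ agree in the two runs, and so do the outcomes of all openings made by $U_t$. Hence the active
vertices of $g$ agree. The sets $U_r$ and $Z$ are defined from links and openings that we have shown to agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Let $I$ be a set of $m$ groups, and fix their coins. A \emph{script} for $I$ is a pair $(g,Z)$, where $g\in I$ and
$Z$ is a set of ordered pairs of vertices of $I$, with the following property. In the run on $I$ alone in which
exactly the pairs of $Z$ are marked, $g$ has $\Pi$ at round $t$, and its cone is $(m,Q)$-small with collision set
$Z$. Let $B_I$ be the event that all pairs of some script for $I$ are marked. This event depends only on the coins
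and marks inside $I$. Its probability is the same for all $I$, as we see by matching groups in increasing order.

Suppose that in the full run a group $g$ has $\Pi$ and an $(m,Q)$-small cone with collision set $Z$. Choose a set
$I$ of $m$ groups that contains $g$ and covers $P$. Apply Lemma~\ref{lem:replay} with $R$ the full run and $R'$
the run on $I$ in which exactly $Z$ is marked. It shows that $(g,Z)$ is a script, so $B_I$ holds. There are at
most $K^m$ sets $I$, and therefore $\Pr[B_I]\ge pK^{-m}$.

Now take disjoint sets $I_1,\dots,I_j$ of $m$ groups each. The events $B_{I_i}$ are independent, so they all hold
with probability at least $(pK^{-m})^j$. Order the finitely many pairs $(g,Z)$ in a fixed way. Condition on all
coins, on all the events $B_{I_i}$, and on the first fully marked script $(g_i,Z_i)$ for each $I_i$. Let $P_i$ be
the set $P$ of that script's cone. Put $Z^*=\bigcup_iZ_i$ and $P^*=\bigcup_iP_i$, so that $|P^*|\le jQ$.

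About the marks, the conditioning says that $Z^*$ is fully marked and that certain other sets are not. Unmarking
a pair outside $Z^*$ preserves this. Hence, whatever is revealed about the other pairs, a pair outside $Z^*$ is
marked with conditional probability at most $1/n$.

Follow the full run through round $t$. Stop early if it has more than $3M$ seeds or is about to exceed $M$
openings. Until then, at most $4M|P^*|$ inspected pairs have their first coordinate in $P^*$, and at most $M|P^*|$
have their second coordinate there. With conditional probability at least
\[
(1-1/n)^{5jQM}\ge\exp(-6jQM/n),
\]
none of these pairs is marked, except for those in $Z^*$. Assume that this happens. If we stopped early, the run
is irregular. Otherwise, apply Lemma~\ref{lem:replay} for each $i$, with $R$ the run that defines the script
$(g_i,Z_i)$ and $R'$ the full run. Its hypothesis holds because the pairs of $Z^*\setminus Z_i$ have no coordinate
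in $P_i$. So all of $g_1,\dots,g_j$ have $\Pi$ at round $t$.
\end{proof}

\end{document}
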